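\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\m{{\mathfrak m}}
\def\ep{\varepsilon}
\def\Lip{{\rm Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\vskip2mm\noindent{\bf #1.}\ }

\begin{document}

\title[On the constant $\pi/2$]{On the constant $\pi/2$ in Pisier-type
inequalities for rotationally invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov and Volzone extended Pisier's Gaussian inequality, with its constant
$\pi/2$, to rotationally invariant measures. We study how far this constant
can be lowered in dimension-free $L^p$-inequalities. For real-valued functions
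and Cauchy measures, the best constant is the Gaussian one, and as
$p\to\infty$ it tends to an explicit number in $(1.555,\pi/2)$. For
vector-valued maps, $\pi/2$ is optimal for every $p$ already in a space
$3$-isomorphic to Hilbert space. In the centered inequality with $1<p<\infty$,
it can be lowered for each equivalent norm if and only if the target is
superreflexive. For $p=2$ and Gaussian or Cauchy measures, the least gain in
the centered inequality over targets $D$-isomorphic to a Hilbert space is of
exact order $e^{-\sqrt{\pi/2}\,D}$.
\end{abstract}

\maketitle
\tableofcontents

\section{{\bf Pisier-type inequalities and their constants}}\label{S1}

\noindent
Let $\mu$ be a rotationally invariant probability measure on
$\R^n\times\R^n$ with no atom at the origin, and let $(X,Y)$ have law $\mu$.
The main examples are the standard Gaussian measure $\gamma_{2n}$, the uniform
distribution on $S^{2n-1}$, and the Cauchy measure $\m_{2n,\alpha}$,
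$\alpha>n$, whose density is a multiple of $(1+|x|^2+|y|^2)^{-\alpha}$.

Let $B\neq\{0\}$ be a real Banach space and $1\leq p<\infty$. We realize
$(X,Y)$ on $[0,1]$ and write $\|\cdot\|_p$ for the norm of
$L^p(B)=L^p([0,1];B)$. A map $f:\R^n\to B$ is called admissible if it is
bounded, of class $C^1$, and $\|df(X)Y\|_p<\infty$. The next theorem is due to
Pisier \cite{P1} for $\mu=\gamma_{2n}$, and to Bobkov and Volzone
\cite[Theorem 5.1]{B-V} for general $\mu$. In \cite{B-V} it is stated for
$B=\R$, but the argument does not depend on the target.

\begin{theorem}\label{known}
For every admissible $f$,
\begin{equation}\label{two}
\|f(X)-f(Y)\|_p\leq\frac{\pi}{2}\,\|df(X)Y\|_p .
\end{equation}
Consequently, one has the centered inequality
\begin{equation}\label{one}
\|f(X)-\E(f(Y)\,|\,X)\|_p\leq\frac{\pi}{2}\,\|df(X)Y\|_p .
\end{equation}
\end{theorem}

In the Gaussian case the conditional expectation is just the mean of $f$.
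We recall the proof, since its two steps will be used later.

\pf{Proof}
Put $X_t=X\cos t+Y\sin t$. The couple $(X_t,\frac{d}{dt}X_t)$ has law $\mu$
for every $t$, so Minkowski's integral inequality gives
\begin{equation}\label{arc}
\|f(X_t)-f(X_s)\|_p\leq|t-s|\,\|df(X)Y\|_p .
\end{equation}
Let $P_tf(x)=\E(f(X_t)\,|\,X=x)$. Conditioning on $X$, we get
\begin{equation}\label{arc0}
\|P_tf(X)-P_sf(X)\|_p\leq|t-s|\,\|df(X)Y\|_p .
\end{equation}
It remains to take $t=0$, $s=\frac{\pi}{2}$. \qed

\vskip2mm
For $\mu=\m_{2n,\alpha}$, $B=\R$ and $p<2(\alpha-n)$, the right-hand side of
\eqref{two} is evaluated exactly in \cite{B-V}. The outcome is Theorem 2.3 of
that paper:
\begin{equation}\label{cauchy}
\int|f(x)-f(y)|^p\,d\m_{2n,\alpha}\leq\Big(\frac{\pi}{2}\Big)^p\,
\frac{\Gamma(\frac{p+1}{2})\,\Gamma(\alpha-n-\frac p2)}
{\sqrt{\pi}\,\Gamma(\alpha-n)}\int|\nabla f|^p\,d\m_{n,\beta},
\end{equation}
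where $\m_{n,\beta}$ is the Cauchy measure on $\R^n$ of order
$\beta=\alpha-\frac{n+p}{2}$. (For real-valued $f$, boundedness is removed by
truncation, with no change in constants.)

Denote by $K_p(\mu,B)$ and $K_p^0(\mu,B)$ the least constants which may replace
$\frac{\pi}{2}$ in \eqref{two} and \eqref{one}, respectively. We are interested
in bounds that do not depend on the dimension. So we fix a sequence of measures
$\mu_n$ on $\R^n\times\R^n$, $n\geq1$, as above, and put
$$
K_p(B)=\sup_n K_p(\mu_n,B),\qquad K_p^0(B)=\sup_n K_p^0(\mu_n,B).
$$
Then $K_p^0(B)\leq K_p(B)\leq\frac{\pi}{2}$. By the Gaussian case we mean
$\mu_n=\gamma_{2n}$, and by the Cauchy case $\mu_n=\m_{2n,\alpha_n}$ with
arbitrary $\alpha_n>n$.

In the Gaussian case, $\frac{\pi}{2}$ is known to be optimal for $p=1$, as
half-spaces show, cf. \cite{B-V}, \cite[Remark 1.3]{I-H-V}. On the other hand,
for a Hilbert space $H$ the Gaussian Poincar\'e inequality gives
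$K_2(H)=\sqrt2$ and $K_2^0(H)=1$. This suggests two ways to improve
Theorem \ref{known}: to take $p>1$, or to restrict the geometry of $B$.

\section{{\bf Limits of improvement}}\label{S2}

\noindent
We start with real-valued functions. Let $\kappa_p=K_p(\gamma_2,\R)$ be the
best constant in \eqref{two} for functions of one Gaussian variable. Thus
$\kappa_1=\frac{\pi}{2}$ and $\kappa_2=\sqrt2$.

\begin{theorem}\label{real}
For every sequence $(\mu_n)$ and every $p\geq1$, we have $K_p(\R)\geq\kappa_p$,
with equality in the Gaussian and Cauchy cases. Moreover,
$\kappa_p<\frac{\pi}{2}$ for $p>1$, and
\begin{equation}\label{kappa}
\lim_{p\to\infty}\kappa_p=\kappa_\infty:=
\sqrt e\ \max_{a<b}\ e^{-(a^2+b^2)/2}\int_a^b e^{s^2/2}\,ds .
\end{equation}
This number satisfies $1.555<\kappa_\infty<\frac{\pi}{2}$.
\end{theorem}

Hence the best dimension-free substitute for $(\frac{\pi}{2})^p$ in
\eqref{cauchy} is $\kappa_p^p$, however $\alpha$ varies with $n$. For large $p$,
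the constant $\frac{\pi}{2}=1.5707\dots$ can be lowered by at most about one
percent.

For vector-valued maps even this small gain disappears, and a mild change of
the Euclidean norm is enough to destroy it.

\begin{theorem}\label{hilbert}
There is a norm on $\ell_2$ with $|a|\leq\|a\|\leq3\,|a|$ for which the space
$B=(\ell_2,\|\cdot\|)$ satisfies $K_p(B)=\frac{\pi}{2}$ for every $p\geq1$ and
every sequence $(\mu_n)$.
\end{theorem}

In fact, every infinite-dimensional Banach space has an equivalent norm with
$K_p=\frac{\pi}{2}$ (Corollary \ref{every}). The centered inequality behaves
quite differently. Recall that $B$ is $D$-isomorphic to a Hilbert space if it
carries a Hilbert norm $|\cdot|$ with $|a|\leq\|a\|\leq D\,|a|$.

\begin{theorem}\label{law}
In the Gaussian and Cauchy cases, for every $D\geq1$,
$$
0.3\,e^{-\sqrt{\pi/2}\,D}\ \leq\ \frac{\pi}{2}-\sup_B K_2^0(B)\ \leq\
6\,e^{-\sqrt{\pi/2}\,D},
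$$
where the supremum runs over all $B$ which are $D$-isomorphic to a Hilbert
space.
\end{theorem}

So here some gain survives any renorming of a Hilbert space. The spaces with
this property can be described completely. Recall that $B$ is superreflexive if
every Banach space finitely representable in $B$ is reflexive. By Enflo's
theorem \cite{En}, this holds if and only if $B$ has an equivalent uniformly
convex norm.

\begin{theorem}\label{super}
Let $1<p<\infty$, and let the sequence $(\mu_n)$ be arbitrary. For a Banach
space $B$, these properties are equivalent:

$a)$ $B$ is superreflexive;

$b)$ $K_p^0(B')<\frac{\pi}{2}$ for every space $B'$ isomorphic to $B$.

\noindent
If $B$ is not superreflexive, a single equivalent norm gives
$K_p^0=\frac{\pi}{2}$ for all $p\geq1$ and all sequences $(\mu_n)$.
\end{theorem}

James \cite{J} constructed a non-reflexive space of type 2, see also
\cite{P-X}. Since type is preserved by renorming, we obtain:

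\begin{corollary}\label{type2}
There is a Banach space $B$ of type $2$ with $K_p^0(B)=\frac{\pi}{2}$ for all
$p\geq1$ and all sequences $(\mu_n)$.
\end{corollary}

All our examples are built from maps on high-dimensional spheres, by the
reduction given in Section \ref{S3}. Theorems \ref{real}--\ref{law} are proved
in Sections \ref{S4}--\ref{S6}, and Theorem \ref{super} in Sections
\ref{S7}--\ref{S9}. Section \ref{S10} compares the results with earlier work.

\section{{\bf Homogeneous maps}}\label{S3}

\noindent
Spheres are always equipped with the geodesic distance
$$
\rho(x,y)=\frac{\pi}{2}-\arcsin\ip xy .
$$
We denote by $\xi$ a standard normal random variable, and by $\Phi$ its
distribution function.

The direction of $(X,Y)$ is uniformly distributed on $S^{2n-1}$. Hence the law
of a function of $(X,Y)$ which is homogeneous of degree zero does not depend on
$\mu$, and may be computed under $\gamma_{2n}$. In particular, $\theta=X/|X|$
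and $\theta'=Y/|Y|$ are independent and uniform on $S^{n-1}$, and for $n>p$
$$
\tau_n:=\Big\|\frac{|Y|}{|X|}\Big\|_p=
\bigg(\frac{\Gamma(\frac{n+p}{2})\,\Gamma(\frac{n-p}{2})}
{\Gamma(\frac n2)^2}\bigg)^{1/p}\longrightarrow1\qquad(n\to\infty).
$$

\begin{lemma}\label{hom}
Let $n>p$, and let $F:S^{n-1}\to B$ be $L$-Lipschitz and of class $C^1$. Then
\eqref{two} and \eqref{one} hold for $f(x)=F(x/|x|)$ with the constants
$K_p(\mu,B)$ and $K_p^0(\mu,B)$. In particular,
\begin{equation}\label{low2}
K_p(\mu,B)\geq\frac{1}{L\tau_n}\,\E\,\|F(\theta)-F(\theta')\|,
\end{equation}
and, if $F$ is odd,
\begin{equation}\label{low1}
K_p^0(\mu,B)\geq\frac{1}{L\tau_n}\,\min_x\|F(x)\|.
\end{equation}
\end{lemma}

\pf{Proof}
We have $\|df(x)y\|\leq L|y|/|x|$. Take a smooth function $\chi$ equal to $0$
on $[0,\frac12]$ and to $1$ on $[1,\infty)$. The maps
$f_\delta(x)=\chi(|x|/\delta)f(x)$ are uniformly bounded, agree with $f$ for
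$|x|>\delta$, and satisfy $\|df_\delta(x)y\|\leq C|y|/|x|$ with $C$ independent
of $\delta$. So they are admissible, and the first claim follows by dominated
convergence as $\delta\to0$. This gives \eqref{low2}. If $F$ is odd, then
$\E(f(Y)\,|\,X)=0$, because $(X,-Y)$ has law $\mu$. This gives \eqref{low1}.
\qed

\section{{\bf Real-valued functions. Proof of Theorem \ref{real}}}\label{S4}

\noindent
The strict inequality $\kappa_p<\frac{\pi}{2}$ is a case of the following
observation.

\begin{lemma}\label{uc}
If $B$ is uniformly convex and $1<p<\infty$, then $K_p(B)<\frac{\pi}{2}$.
\end{lemma}

\pf{Proof}
The space $L^p(B)$ is uniformly convex \cite{D}. So there is
$\delta\in(0,\frac12)$ such that, in its unit ball,
$\|z+z'\|_p\geq2(1-\delta)$ implies $\|z-z'\|_p\leq\frac18$. Suppose that
$\|df(X)Y\|_p=1$ and $\|f(X)-f(Y)\|_p\geq\frac{\pi}{2}(1-\delta)$. The vectors
$$
z_j=\frac4\pi\,\big(f(X_{j\pi/4})-f(X_{(j-1)\pi/4})\big),\qquad1\leq j\leq8,
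$$
have sum zero and equal norms, at most $1$ by \eqref{arc}. Also
$\|z_j+z_{j+1}\|_p\geq2(1-\delta)$. Hence $\|z_1\|_p>\frac12$, while
$8\|z_1\|_p\leq\sum_j\|z_j-z_1\|_p\leq\frac{28}{8}$, a contradiction. \qed

\pf{Proof of Theorem \ref{real}}
For $\mu=\gamma_{2n}$ and $B=\R$, both sides of \eqref{two} are continuous on
the Sobolev space $W^{1,p}(\gamma_n)$, and
$\|df(X)Y\|_p=\|\xi\|_p\,\|\nabla f(X)\|_p$. By Ehrhard's theorem \cite{Eh}, for
a Lipschitz function $f$ on $\R^n$ there is a Lipschitz function $g$ on $\R$
such that $g(\xi)$ has the law of $f(X)$ and
$\|g'(\xi)\|_p\leq\|\nabla f(X)\|_p$. Therefore
$K_p(\gamma_{2n},\R)\leq\kappa_p$.

A Cauchy couple can be written as
\begin{equation}\label{mix}
(X,Y)=\frac1\eta\,(G,G'),
\end{equation}
where $(G,G')$ has law $\gamma_{2n}$ and $\eta>0$ is independent of it, cf.
\cite[Section 6]{B-V}. Applying the Gaussian inequality to $f(\cdot/\eta)$ for
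fixed $\eta$ and averaging, we get $K_p(\m_{2n,\alpha},\R)\leq\kappa_p$.

For the lower bound, take $g\in C_c^\infty(\R)$ and apply Lemma \ref{hom} to
$f(x)=g(\sqrt n\,x_1/|x|)$. Both sides of \eqref{two} may then be computed
under $\gamma_{2n}$, where $\sqrt n/|X|\to1$ in $L^p$. Since
$$
|\nabla f(x)|\leq\frac{\sqrt n}{|x|}\,
\Big|g'\Big(\frac{\sqrt n\,x_1}{|x|}\Big)\Big|,
$$
letting $n\to\infty$ shows that $g$ satisfies \eqref{two} for $\gamma_2$ with
the constant $K_p(\R)$. By density, $\kappa_p\leq K_p(\R)$.

We turn to \eqref{kappa}. From now on $\mu=\gamma_2$. Put
$$
Q(u)=\int_0^ue^{s^2/2}\,ds,\qquad\Theta(a,b)=e^{-(a^2+b^2)/2}\,|Q(a)-Q(b)|.
$$
As $|Q(u)|\leq Ce^{u^2/2}/(1+|u|)$, the function $\Theta$ belongs to
$L^2(\R^2)$ and vanishes at infinity. Let $q=p-1\geq2$. H\"older's inequality
gives
$$
|g(x)-g(y)|^p\leq\|g'(\xi)\|_p^p\,\Big|\int_x^y\Phi'(s)^{-1/q}\,ds\Big|^q
=\sqrt{2\pi}\,q^{q/2}\,\|g'(\xi)\|_p^p\,
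\Big|Q\Big(\frac{x}{\sqrt q}\Big)-Q\Big(\frac{y}{\sqrt q}\Big)\Big|^q .
$$
Integrating over $\gamma_2$, we obtain
$$
\kappa_p^p\,\|\xi\|_p^p\leq q^{q/2+1}\int_{\R^2}\Theta^q
\leq q^{q/2+1}\,(\max\Theta)^{q-2}\int_{\R^2}\Theta^2 .
$$
Since $\|\xi\|_p\sim\sqrt{p/e}$, it follows that
$\limsup\kappa_p\leq\sqrt e\,\max\Theta=\kappa_\infty$.

Conversely, let the square $[-R,R]^2$ contain a point of maximum of $\Theta$.
Take the Lipschitz function $g$ with
$g'(x)=e^{x^2/(2p)}\,1_{\{|x|\leq R\sqrt p\}}$. Then
$$
\|g'(\xi)\|_p^p=\frac{2R\sqrt p}{\sqrt{2\pi}},\qquad
\|g(X)-g(Y)\|_p^p\geq\frac{p^{p/2+1}}{2\pi}\int_{[-R,R]^2}\Theta^p,
$$
whence $\liminf\kappa_p\geq\kappa_\infty$.

The first four terms of the Taylor series give $Q(0.78)>0.8668$, so that
$\kappa_\infty\geq\sqrt e\,\Theta(-0.78,0.78)>1.555$. Finally, integrate $Q'$
along $x(t)=a\cos t+b\sin t$ and use $x(t)^2+x'(t)^2=a^2+b^2$. This yields
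$$
\Theta(a,b)\leq\int_0^{\pi/2}|x'(t)|\,e^{-x'(t)^2/2}\,dt<\frac{\pi}{2\sqrt e},
$$
since $|x'(t)|$ is not identically $1$. Thus $\kappa_\infty<\frac{\pi}{2}$.
\qed

\section{{\bf Tensor powers. Proof of Theorem \ref{hilbert}}}\label{S5}

\noindent
Let $S$ be the unit sphere of $\ell_2$, and let $H$ be the orthogonal sum of the
Hilbert tensor powers $\ell_2^{\otimes m}$ over odd $m$. It is isometric to
$\ell_2$. We linearize power series on $S$ by tensor powers, a device familiar
from Krivine's work on Grothendieck's inequality \cite{K}. In this section, $m$
runs over the odd positive integers.

\begin{lemma}\label{tensor}
Let $D\geq1$, $c_m\geq0$ and $\sum_m\sqrt m\,c_m\leq D$. Let $\mathcal G$ be a
family of functions on $S$ of the form
$$
g(x)=\sum_m\ip{T_m}{x^{\otimes m}},\qquad|T_m|\leq c_m .
$$

$a)$ There are an odd $1$-Lipschitz map $F:S\to H$ of class $C^1$ and vectors
$\varphi_g\in H$ with $|\varphi_g|\leq D$, such that $g=\ip{\varphi_g}{F}$ for
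all $g\in\mathcal G$.

$b)$ If every $g\in\mathcal G$ is $1$-Lipschitz, then $F$ remains $1$-Lipschitz
for the norm
$$
\|a\|=\max\Big\{|a|,\ \sup_{g\in\mathcal G}|\ip{\varphi_g}{a}|\Big\},
$$
which satisfies $|a|\leq\|a\|\leq D\,|a|$.
\end{lemma}

\pf{Proof}
Put $b_m=(c_m/(D\sqrt m))^{1/2}$, $F(x)=(b_m\,x^{\otimes m})_m$ and
$\varphi_g=(T_m/b_m)_m$, with $0/0=0$. The derivative of $x^{\otimes m}$ in a
direction $v\perp x$ is a sum of $m$ orthogonal tensors of length $|v|$. Hence
$$
|dF(x)v|^2=\sum_m m\,b_m^2\,|v|^2\leq|v|^2,
$$
and the differentiated series converges uniformly. Also
$|\varphi_g|^2\leq\sum_m c_m^2/b_m^2\leq D^2$. This proves $a)$, and $b)$
follows at once. \qed

\vskip2mm
We will apply the lemma to the series $\arcsin t=\sum_ma_mt^m$, in which
$a_1=1$ and $a_{2j+1}=\binom{2j}{j}4^{-j}/(2j+1)$. From
$\binom{2j}{j}4^{-j}\leq(\pi j)^{-1/2}$ we get
\begin{equation}\label{am}
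\sqrt{2j+1}\;a_{2j+1}\leq\frac{1}{\sqrt{2\pi}\,j},\qquad j\geq1.
\end{equation}
This bound is asymptotically exact, so the distance functions
$\arcsin\ip{\cdot}{z}$ just fail the hypothesis of the lemma. Averaging over
$z$ along an arc gains a factor $m^{-1/4}$, which is enough.

\pf{Proof of Theorem \ref{hilbert}}
For an orthonormal pair $u,w\in\ell_2$, put $z_s=u\cos s+w\sin s$ and
$$
g_{u,w}(x)=\frac2\pi\int_{\pi/2}^{\pi}\arcsin\ip{x}{z_s}\,ds .
$$
As an average of $1$-Lipschitz functions, $g_{u,w}$ is $1$-Lipschitz. For
$0\leq t\leq\frac{\pi}{2}\leq s\leq\pi$ we have $\rho(z_t,z_s)=s-t$, so
$g_{u,w}(z_t)-g_{u,w}(z_0)=t$. For $\frac{\pi}{2}\leq t\leq\pi$ this difference
is at least $\pi-t$, by the Lipschitz property. Any $x,y\in S$ can be written
as $z_0,z_t$ with $t=\rho(x,y)$. For such a choice of $(u,w)$,
\begin{equation}\label{sep}
g_{u,w}(y)-g_{u,w}(x)\geq\frac{\pi}{2}-|\arcsin\ip xy| .
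\end{equation}

The coefficients of $g_{u,w}$ are
$T_m=\frac{2a_m}{\pi}\int_{\pi/2}^\pi z_s^{\otimes m}\,ds$. Using
$0\leq\cos s\leq e^{-s^2/2}$ for $|s|\leq\frac{\pi}{2}$, we find
$$
|T_m|^2=\frac{4a_m^2}{\pi^2}\int_{\pi/2}^\pi\int_{\pi/2}^\pi\cos^m(s-s')\,ds\,ds'
\leq\frac{2a_m^2}{\pi}\int_\R e^{-ms^2/2}\,ds=a_m^2\sqrt{\frac{8}{\pi m}} .
$$
So we may take $c_1=1$ and $c_m=a_m(\frac{8}{\pi m})^{1/4}$ for $m\geq3$. By
convexity, $\sum_{j\geq1}j^{-5/4}\leq1+\int_{3/2}^\infty s^{-5/4}\,ds<4.62$.
Therefore, by \eqref{am},
$$
\sum_m\sqrt m\,c_m\leq1+\frac{(4/\pi)^{1/4}}{\sqrt{2\pi}}\sum_{j\geq1}j^{-5/4}
<1+0.424\cdot4.62<3 .
$$

Lemma \ref{tensor} with $D=3$ now provides a norm on $H$ and a $1$-Lipschitz
map $F$ such that $\|F(x)-F(y)\|$ is at least the right-hand side of
\eqref{sep}. Restrict $F$ to $S^{n-1}$. As
$\E\ip{\theta}{\theta'}^2=\frac1n$, the bound \eqref{low2} shows that
$K_p(\mu_n,B)\to\frac{\pi}{2}$. \qed

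\vskip2mm
Note that this map $F$ preserves exactly all geodesic distances not exceeding
$\frac{\pi}{2}$.

\section{{\bf The centered inequality. Proof of Theorem \ref{law}}}\label{S6}

\noindent
{\bf The example.}
Define $\ep\in(0,\frac{\pi}{2}]$ by $\sin\ep=e^{-\sqrt{\pi/2}\,(D-1)}$, and put
$r=\cos\ep$. Consider the functions $g_z(x)=\arcsin(r\ip xz)$, $z\in S$. They
are $1$-Lipschitz, since at a point with $\ip xz=t$ the spherical gradient has
length $r\sqrt{1-t^2}/\sqrt{1-r^2t^2}\leq1$. With $c_m=a_mr^m$, the bound
\eqref{am} gives
$$
\sum_m\sqrt m\,c_m\leq1+\frac{1}{\sqrt{2\pi}}\sum_{j\geq1}\frac{r^{2j}}{j}
=1+\sqrt{\frac2\pi}\,\log\frac{1}{\sin\ep}=D .
$$
By Lemma \ref{tensor}, there are a space $B$, $D$-isomorphic to a Hilbert
space, and an odd $1$-Lipschitz map $F:S\to B$ with
$\|F(x)\|\geq g_x(x)=\frac{\pi}{2}-\ep$. By \eqref{low1},
$$
\frac{\pi}{2}-K_2^0(B)\leq\ep\leq\frac{\pi}{2}\,\sin\ep\leq
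6\,e^{-\sqrt{\pi/2}\,D}.
$$

\vskip2mm\noindent
{\bf The converse bound.}
Let $|a|\leq\|a\|\leq D|a|$ on $B$, and first let $\mu=\gamma_{2n}$. Suppose
that
$$
\|df(X)Y\|_2=1,\qquad\|f(X)-\E f(X)\|_2\geq\frac{\pi}{2}-\ep,\qquad0<\ep<1 .
$$
Let $f=\sum_{m\geq0}f_m$ be the Hermite expansion, orthogonal for the norm
$|\cdot|$. Then
$$
P_tf=\sum_{m\geq0}(\cos t)^mf_m,\qquad
\sum_{m\geq1}m\,\E\,|f_m(X)|^2=\E\,|df(X)Y|^2\leq1 .
$$
Choose a linear functional $\Lambda$ of norm one on $L^2(\gamma_n;B)$ with
$\Lambda(f-f_0)\geq\frac{\pi}{2}-\ep$, and put $h_m=\Lambda f_m$. With respect
to the Hilbert norm, $\Lambda$ has norm at most $D$. Applying it to
$\sum_m{\rm sign}(h_m)\sqrt m\,f_m$, we get
\begin{equation}\label{hm}
\sum_{m\geq1}\sqrt m\,|h_m|\leq D .
\end{equation}
On the other hand, $f_0=P_{\pi/2}f$, so \eqref{arc0} gives, for
$0\leq t\leq\frac{\pi}{2}$,
$$
\Lambda(f-P_tf)\geq\Big(\frac{\pi}{2}-\ep\Big)-\Big(\frac{\pi}{2}-t\Big)=t-\ep .
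$$
Substitute $\cos t=e^{-s^2/2}$ with $0<s\leq1$. Then
$t^2\geq2(1-\cos t)\geq s^2(1-\frac{s^2}{4})$, so $t\geq s-\frac{s^3}{4}$, and
$$
\sum_{m\geq1}h_m\,(1-e^{-ms^2/2})\geq s-\frac{s^3}{4}-\ep .
$$
Integrate this against $s^{-2}\,ds$ over $[\ep,1]$. Since
$\int_0^\infty(1-e^{-ms^2/2})\,s^{-2}\,ds=\sqrt{\pi m/2}$, it follows from
\eqref{hm} that
$$
\sqrt{\frac{\pi}{2}}\;D\geq\log\frac1\ep-\frac98 .
$$
As $e^{-9/8}>0.3$, the Gaussian case is proved.

In the Cauchy case, \eqref{mix} shows that $X$ and $Y$ are independent given
$\eta$. Hence $f(X)-\E(f(Y)\,|\,X)$ is the conditional expectation, given $X$,
of $f(X)-\E(f(Y)\,|\,\eta)$. Applying the Gaussian inequality to
$f(\cdot/\eta)$ for fixed $\eta$, we conclude that
$K_2^0(\m_{2n,\alpha},B)\leq K_2^0(\gamma_{2n},B)$. \qed

\section{{\bf Superreflexive targets}}\label{S7}

\noindent
We use the following classical fact, cf. \cite{S-S}, \cite{J-S},
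\cite[Chapter 11]{P3}. Every superreflexive space is $J$-convex: there are
$N\geq2$ and $\delta>0$ such that any $z_1,\dots,z_N$ in its unit ball satisfy
\begin{equation}\label{Jc}
\min_{0\leq l\leq N}\Big\|\sum_{j\leq l}z_j-\sum_{j>l}z_j\Big\|\leq N(1-\delta).
\end{equation}

\pf{Proof of $a)\Rightarrow b)$ in Theorem \ref{super}}
The space $B'$ has an equivalent uniformly convex norm, and hence so does
$L^p(B')$. Thus $L^p(B')$, with its own norm, satisfies \eqref{Jc} for some $N$
and $\delta$ depending only on $p$ and $B'$.

Let $\|df(X)Y\|_p=1$ and $h=\frac{\pi}{2N}$. By \eqref{arc}, we may apply
\eqref{Jc} to $z_j=\frac1h\,(f(X_{jh})-f(X_{(j-1)h}))$. This gives
$s=lh\in[0,\frac{\pi}{2}]$ such that
$$
\|2f(X_s)-f(X_0)-f(X_{\pi/2})\|_p\leq\frac{\pi}{2}\,(1-\delta).
$$
Both couples $(X_s,X_{s+t})$ and $(X_s,X_{s-t})$ have the law of $(X,X_t)$.
Conditioning on $X_s$, we therefore obtain
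$$
\|(2f-P_sf-P_{\pi/2-s}f)(X)\|_p\leq\frac{\pi}{2}\,(1-\delta).
$$
By \eqref{arc0}, replacing $P_sf$ and $P_{\pi/2-s}f$ by $P_{\pi/2}f$ changes the
norm by at most $(\frac{\pi}{2}-s)+s$. Hence
$K_p^0(\mu,B')\leq\frac{\pi}{2}\,(1-\frac{\delta}{2})$ for all $n$ and $\mu$.
\qed

\section{{\bf Factorization of the Euclidean distance}}\label{S8}

\noindent
For the opposite implication, we need to carry the example of Section \ref{S6}
into an arbitrary non-superreflexive space, with constants that stay bounded as
$r\to1$ and $n\to\infty$.

By a kernel we mean a function $k(x,z)$ on $S^{n-1}\times Z$, with $Z$ a finite
set, which is odd and of class $C^1$ in $x$. Let $\Lip(k)$ be the largest of
the Lipschitz constants of the functions $k(\cdot,z)$. By oddness,
\begin{equation}\label{sup}
|k(x,z)|\leq\frac{\pi}{2}\,\Lip(k).
\end{equation}

\begin{definition}
A kernel $k$ $C$-factors through a Banach space $V$ if
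$k(x,z)=\varphi_z(F(x))$, where $F$ is an odd $1$-Lipschitz map of class $C^1$
from $S^{n-1}$ into a finite-dimensional subspace of $V$, and $\varphi_z$ are
linear functionals of norm at most $C$ on this subspace.
\end{definition}

Recall that $V$ has cotype $q\in[2,\infty)$ with constant $C_q$ if
$\sum\|x_j\|^q\leq C_q^q\,\E\,\|\sum\ep_jx_j\|^q$ for all finite sequences in
$V$, where $\ep_j$ are independent symmetric signs. The main step is the next
lemma.

\begin{lemma}\label{main}
Let $Z\subset S^{n-1}$ be finite, $\delta,\ep>0$, $2\leq q<\infty$, and
$$
\ell_\delta(x,z)=\sqrt{|x+z|^2+\delta^2}-\sqrt{|x-z|^2+\delta^2}.
$$
There is a kernel $k$ with $\Lip(k-\ell_\delta)\leq\ep$ which $C$-factors
through every non-superreflexive Banach space $V$ of cotype $q$. Here $C$
depends only on $q$ and on the cotype constant $C_q$ of $V$.
\end{lemma}

We rely on a theorem of Brunel and Sucheston \cite{B-S1}, \cite{B-S2}, in the
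form given in \cite[Lemma 2.2 and Theorem 2.3]{O-R}. In every non-reflexive
space, and hence in every non-superreflexive space $V$, one can finitely
represent a Banach space $W$ with a basis $(e_i)$ having two properties:

\vskip1mm
(IS) $\|\sum_i\alpha_ie_i\|=\|\sum_i\alpha_ie_{l_i}\|$ whenever
$l_1<l_2<\cdots$;

(SA) the norm of $\sum_i\alpha_ie_i$ does not increase when two consecutive
coefficients $\alpha_l,\alpha_{l+1}$ are replaced by $\alpha_l+\alpha_{l+1},0$.
\vskip1mm

\noindent
The space $W$ inherits the cotype $q$ of $V$, with the same constant. For
$\alpha\in\R^N$, put
$$
[\alpha]=\Big\|\sum_{i=1}^N\alpha_i\,(e_{2i-1}-e_{2i})\Big\| .
$$
By (IS), the norm $[1_A]$ of an indicator depends only on the cardinality $l$
of $A$. Denote it by $\lambda_l$.

\begin{lemma}\label{norm}
For all $\alpha\in\R^N$,
$$
\frac{\lambda_N}{2}\,\Big|\frac1N\sum_{i=1}^N\alpha_i\Big|\ \leq\ [\alpha]\ \leq\
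16\,C_q\,\lambda_N\Big(\frac1N\sum_{i=1}^N|\alpha_i|^{2q}\Big)^{\frac{1}{2q}}.
$$
\end{lemma}

\pf{Proof}
By (SA), $[\alpha]$ does not increase when some coordinates are replaced by
zeros. Hence changing the signs of some coordinates at most doubles it. A
cyclic shift of $\alpha$ is a sum of two translated pieces of $\alpha$, so by
(IS) its norm is at most $2[\alpha]$. Averaging over the $N$ shifts gives the
left inequality.

The right one follows the contraction argument of Maurey and Pisier
\cite{M-P}. Apply the cotype inequality to the indicators of
$\lfloor N/l\rfloor$ disjoint sets of size $l$. We get
$\lfloor N/l\rfloor^{1/q}\lambda_l\leq2C_q\lambda_N$, so
$$
\lambda_l\leq4\,C_q\,(l/N)^{1/q}\,\lambda_N,\qquad0\leq l\leq N .
$$
If $\frac1N\sum|\alpha_i|^{2q}=1$, then the number $l(t)$ of indices with
$|\alpha_i|>t$ is at most $N\min\{1,t^{-2q}\}$. Therefore
$$
[\alpha]\leq2\int_0^\infty\lambda_{l(t)}\,dt\leq
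8\,C_q\lambda_N\int_0^\infty\min\{1,t^{-2}\}\,dt=16\,C_q\lambda_N .
$$
\qed

\pf{Proof of Lemma \ref{main}}
We first choose the kernel, without reference to $V$. Let $G_1,\dots,G_N$ be
independent standard Gaussian vectors in $\R^n$, and put
\begin{equation}\label{kdef}
k(x,z)=\frac{\sqrt{2\pi}}{N}\sum_{i=1}^N\int_{-\ip{G_i}{x}}^{\ip{G_i}{x}}
\Phi\Big(\frac{\ip{G_i}{z}-s}{\delta}\Big)\,ds .
\end{equation}
Its derivative in $x$ in a direction $v$ equals
$$
\frac{\sqrt{2\pi}}{N}\sum_{i=1}^N\ip{G_i}{v}
\Big(\Phi\Big(\frac{\ip{G_i}{z-x}}{\delta}\Big)+
\Phi\Big(\frac{\ip{G_i}{z+x}}{\delta}\Big)\Big).
$$
Gaussian integration by parts gives
$$
\sqrt{2\pi}\ \E\,\ip{G_1}{v}\,\Phi\Big(\frac{\ip{G_1}{y}}{\delta}\Big)=
\frac{\ip vy}{\sqrt{|y|^2+\delta^2}},\qquad y\in\R^n,
$$
so the mean of this derivative is the corresponding derivative of
$\ell_\delta$. We now apply the law of large numbers in the space of continuous
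functions of $(x,v,z)\in S^{n-1}\times S^{n-1}\times Z$. It allows us to fix
$N$ and a realization of the $G_i$ such that $\Lip(k-\ell_\delta)\leq\ep$ and
\begin{equation}\label{mom}
\Big(\frac1N\sum_{i=1}^N|\ip{G_i}{v}|^{2q}\Big)^{\frac{1}{2q}}\leq
2\,\|\xi\|_{2q}\,|v|,\qquad v\in\R^n .
\end{equation}
We may also assume that, for each $i$, the numbers $\ip{G_i}{z}$, $z\in Z$, are
distinct. They cut the line into intervals $J_{i,0},\dots,J_{i,M}$, listed from
left to right, where $M=|Z|$.

Now let $W$ be as above. Relabel its first $N(M+2)$ basis vectors, in
lexicographic order, as $e_{i,j}$ with $1\leq i\leq N$ and $0\leq j\leq M+1$.
Let $U$ be the space of all $w=\sum w_{i,j}e_{i,j}$ such that
$\sum_jw_{i,j}=0$ for each $i$. Define an odd smooth map $F:S^{n-1}\to U$ by
$$
F(x)=\sum_{i=1}^N\int_{-\ip{G_i}{x}}^{\ip{G_i}{x}}u_i(s)\,ds,\qquad
u_i(s)=\sum_{j=0}^M\P\{s+\delta\xi\in J_{i,j}\}\,(e_{i,j}-e_{i,M+1}).
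$$
Put $\alpha_i=\ip{G_i}{v}$. Then $\frac12\,dF(x)v$ is a convex combination of
vectors of the form
$$
\sum_{i=1}^N\alpha_i\,(e_{i,j(i)}-e_{i,M+1}),\qquad0\leq j(i)\leq M .
$$
By (IS), each of them has norm $[\alpha]$. So, by Lemma \ref{norm} and
\eqref{mom},
\begin{equation}\label{dF}
\|dF(x)v\|\leq64\,C_q\,\|\xi\|_{2q}\,\lambda_N\,|v| .
\end{equation}

Next, fix $z\in Z$. For $w\in U$, let $\beta_i(w)$ be the sum of $w_{i,j}$ over
those $j\leq M$ for which $J_{i,j}$ lies to the left of $\ip{G_i}{z}$. These
indices form an initial segment of the $i$-th block, and the remaining
coefficients of the block add up to $-\beta_i(w)$. Merging the coefficients in
each of these two groups by (SA), and then using (IS), we get
$[\beta(w)]\leq\|w\|$. Hence, by Lemma \ref{norm}, the functional
$\varphi_z=\frac{\sqrt{2\pi}}{N}\sum_i\beta_i$ on $U$ satisfies
\begin{equation}\label{phi}
\|\varphi_z\|\leq\frac{2\sqrt{2\pi}}{\lambda_N}.
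\end{equation}
Since $\beta_i(u_i(s))=\P\{s+\delta\xi\leq\ip{G_i}{z}\}$, comparison with
\eqref{kdef} shows that $\varphi_z(F(x))=k(x,z)$.

The factor $\lambda_N$ cancels in the product of the bounds \eqref{dF} and
\eqref{phi}. It remains to embed $U$ into $V$ with distortion at most $2$, and
to rescale $F$ and $\varphi_z$. \qed

\section{{\bf Renorming. Proof of Theorem \ref{super}}}\label{S9}

\noindent
The next lemma absorbs the factorization constant into an equivalent norm, for
all dimensions at once.

\begin{lemma}\label{glue}
For each $n\geq2$, let $k_n=k_n'+k_n''$ be a kernel on $S^{n-1}\times Z_n$ with
$\Lip(k_n)\leq1+\frac1n$. Suppose that $k_n'$ and $k_n''$ $C$-factor through
every closed subspace of finite codimension in $B$, where $C$ does not depend
on $n$. Then, for some equivalent norm on $B$, we have
$k_n(x,z)=\varphi_{n,z}(F_n(x))$ for all $n$, with odd $(1+\frac1n)$-Lipschitz
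maps $F_n:S^{n-1}\to B$ of class $C^1$ and functionals $\varphi_{n,z}$ of norm
at most $1$.
\end{lemma}

\pf{Proof}
We follow Mazur's construction of basic sequences. For a finite-dimensional
subspace $U\subset B$ there is a closed subspace $V$ of finite codimension with
$$
\|u\|\leq2\,\|u+v\|,\qquad u\in U,\ v\in V .
$$
Indeed, take the common null space of finitely many functionals of norm one
which norm $U$ up to the factor $2$.

List all the kernels $k_n',k_n''$ in one sequence, and put $V_0=B$. Factor the
$j$-th kernel through a finite-dimensional subspace $U_j\subset V_{j-1}$, and
then choose $V_j\subset V_{j-1}$ as above for $U=U_1+\dots+U_j$. For a finite
sum $u=\sum u_i$ with $u_i\in U_i$, all partial sums have norm at most
$2\|u\|$, so $\|u_j\|\leq4\|u\|$. By the Hahn--Banach theorem, the functionals
given on $U_j$ extend to functionals on $B$ of norm at most $4C$ which vanish
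on $U_i$ for $i\neq j$.

Adding the two maps and the two functionals associated with $k_n'$ and $k_n''$,
we obtain odd $2$-Lipschitz maps $F_n$ and functionals $\varphi_{n,z}$ of norm
at most $8C$. They satisfy $\varphi_{n,z}\circ F_n=k_n(\cdot,z)$ and
$\varphi_{n,z}\circ F_l=0$ for $l\neq n$. The required norm is
$$
\|a\|'=\max\Big\{\frac12\,\|a\|,\ \sup_{n,z}|\varphi_{n,z}(a)|\Big\}.
$$
\qed

\pf{End of the proof of Theorem \ref{super}}
Suppose that $B$ is not superreflexive. For $n\geq2$, let $Z_n$ be a finite
$\frac1n$-net in $S^{n-1}$, let $r=\cos\frac1n$, and put
$A_n(x,z)=\arcsin(r\ip xz)$. We saw in Section \ref{S6} that $\Lip(A_n)\leq1$.
We claim that there are kernels $k_n$ as in Lemma \ref{glue} with
\begin{equation}\label{close}
\Lip(k_n-A_n)\leq\frac1n .
\end{equation}
Let $V$ be a closed subspace of finite codimension in $B$. It is not
superreflexive either.

If $B$ has no finite cotype, then neither has $V$. By the Maurey--Pisier
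theorem \cite{M-P}, $V$ contains $2$-isomorphic copies of all the spaces
$\ell_\infty^M$. The map $x\mapsto(A_n(x,z))_{z\in Z_n}$ and the coordinate
functionals show that $A_n$ $2$-factors through $V$. So we take $k_n'=A_n$ and
$k_n''=0$.

If $B$ has cotype $q<\infty$, then so has $V$, with the same constant. Put
$\delta^2=2(1-r)/r$ and $t=\ip xz$. Then
$$
\sqrt r\,\ell_\delta(x,z)=\sqrt{2+2rt}-\sqrt{2-2rt}=\sum_{m\ {\rm odd}}a_m'(rt)^m,
\qquad a_m'=\frac{2\sqrt2}{2m-1}\binom{2m}{m}4^{-m}.
$$
By Lemma \ref{main}, there is a kernel $k_n'$ with
$\Lip(k_n'-\sqrt r\,\ell_\delta)\leq\frac{1}{2n}$ which factors through every
such $V$, with a constant depending only on $B$.

By Stirling's formula, both $a_m$ and $a_m'$ equal
$\sqrt{2/\pi}\,m^{-3/2}+O(m^{-5/2})$ for odd $m$. Hence
$$
D_0=1+\sum_{m\ {\rm odd}}\sqrt m\,|a_m-a_m'|
$$
is a finite absolute constant. The function $\ip{\cdot}{z}^m$ is
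$\sqrt m$-Lipschitz, by the proof of Lemma \ref{tensor}. So the series
$$
A_n-\sqrt r\,\ell_\delta=\sum_{m\ {\rm odd}}(a_m-a_m')\,r^m\ip xz^m
$$
has a partial sum $k_n''$ whose remainder has Lipschitz constant at most
$\frac{1}{2n}$. By Lemma \ref{tensor} $a)$, with $c_m=0$ beyond the partial
sum, $k_n''$ $D_0$-factors through a finite-dimensional Hilbert space. By
Dvoretzky's theorem, it $2D_0$-factors through $V$. This proves the claim.

Let $B'$ be the renormed space of Lemma \ref{glue}. Given $x\in S^{n-1}$, choose
$z\in Z_n$ with $\rho(x,z)\leq\frac1n$. Since
$A_n(z,z)=\frac{\pi}{2}-\frac1n$, the bounds \eqref{sup} and \eqref{close} give
$$
\|F_n(x)\|'\geq k_n(x,z)\geq A_n(z,z)-\frac1n-\frac{\pi}{2n}\geq
\frac{\pi}{2}-\frac4n .
$$
By \eqref{low1}, $K_p^0(\mu_n,B')\to\frac{\pi}{2}$ for every $p\geq1$ and every
sequence $(\mu_n)$. \qed

\vskip2mm
The same lemma transfers Theorem \ref{hilbert} to other spaces.

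\begin{corollary}\label{every}
Every infinite-dimensional Banach space has an equivalent norm for which
$K_p=\frac{\pi}{2}$ for all $p\geq1$ and all sequences $(\mu_n)$.
\end{corollary}

\pf{Proof}
Restrict the functions $g_{u,w}$ of Section \ref{S5}, with $u,w\in\R^n$, to
$S^{n-1}$. By compactness, finitely many of them form a $\frac1n$-net of this
family in the uniform norm. Truncate their series so that the remainders are
$\frac1n$-Lipschitz, and let $k_n$ be the resulting kernel. By Lemma
\ref{tensor} $a)$ and Dvoretzky's theorem, $k_n$ $6$-factors through every
infinite-dimensional Banach space. Lemma \ref{glue} and \eqref{sep} then give
$(1+\frac1n)$-Lipschitz maps with
$$
\|F_n(x)-F_n(y)\|'\geq\frac{\pi}{2}-|\arcsin\ip xy|-\frac{2+\pi}{n},
$$
and \eqref{low2} applies. \qed

\section{{\bf Girth of spheres and related results}}\label{S10}

\noindent
The closest predecessor of Theorem \ref{super} is the theorem of Sch\"affer and
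Sundaresan \cite{S-S} and of James and Sch\"affer \cite{J-S}. It says that a
Banach space of dimension at least two fails to be superreflexive exactly when
its unit sphere carries centrally symmetric closed curves of length arbitrarily
close to $4$. After rescaling, such a curve is an odd $1$-Lipschitz map on
$S^1$ whose norm is close to $\frac{\pi}{2}$. Circles do not suffice for
\eqref{low1}, where $n$ has to be large. Sections \ref{S8}--\ref{S9} provide
such maps, after a renorming, on spheres of all dimensions.

Metric characterizations of superreflexivity go back to Bourgain \cite{Bo}. A
recent preprint \cite{O} gives one in terms of Markov type. The idea of using
the Brunel--Sucheston bases to build embeddings into all non-superreflexive
spaces is due to Ostrovskii and Randrianantoanina \cite{O-R}, who applied it to
diamond graphs. The integral used in Section \ref{S6} is the subordination
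formula for the square root of the Ornstein--Uhlenbeck operator. Singular
integrals along the path $X_t$ were used by Pisier \cite{P2} to prove Meyer's
inequalities.

On the discrete cube, the study of Pisier's inequality has centered on whether
the constant is bounded in $n$, cf. \cite{H-N}. Ivanisvili, van Handel and
Volberg \cite{I-H-V} showed that it is bounded if and only if the target has
finite cotype. For rotationally invariant measures the constant is always
bounded, and the geometry of the target shows up in its exact value.

Three questions remain open here. We have no closed formula for $\kappa_p$ when
$p\neq1,2$. We do not know the least number which can replace $3$ in Theorem
\ref{hilbert}; it is at least $\pi/\sqrt8$, because $K_2(H)=\sqrt2$ in the
Gaussian case. Finally, we do not know whether the renorming in Theorem
\ref{super} is needed, that is, whether some non-superreflexive space satisfies
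$K_2^0(B)<\frac{\pi}{2}$.

\end{document}
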